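\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Optimality of Coordinatewise Adam under Power-Law Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If only a \(p\)-th moment of the gradient noise is bounded, Adam with its
classical tuning is suboptimal for \(p<2\) and may fail to converge.  We show
that power-law tails are not the cause.  For every \(1<p\le2\), under a
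regularity condition satisfied by stable, Pareto, Student and finite-variance
laws, Adam attains average \(\ell_1\)-stationarity \(O(T^{-(p-1)/(3p-2)})\)
with batch size one, fixed momentum, no clipping, and an arbitrarily small
offset.  The noise may be skewed, and each coordinate may have its own amplitude
and tail index, provided its tails remain comparable during the run.  The rate
is minimax optimal on this class, and constant-step SGD is polynomially slower
for \(p<2\).  If the amplitude varies arbitrarily below a fixed bound, Adam
still converges for every \(p>1\).  If the tail may oscillate between indices
\(p\) and \(r\le2\), a polynomial rate is possible exactly when \(3/p-1/r<2\).
\end{abstract}

\section{Introduction}

The denominator of Adam stores the squares of roughly
\(M=(1-\beta_2)^{-1}\) recent gradients \cite{kingma2015adam}.  A gradient that
is large relative to this record is effectively clipped.  Zhang et al.\ proposed
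this as the reason Adam outperforms SGD under the heavy-tailed noise observed in
deep learning \cite{simsekli2019tail,zhang2020adaptive}.  With a bounded
\(p\)-th noise moment, clipped, normalized and sign-based methods attain the
rate \(T^{-(p-1)/(3p-2)}\)
\cite{zhang2020adaptive,liu2025nonconvex,yu2026sign}.  Yu et al.\ asked whether
Adam can do the same \cite{yu2026open}.

Recent lower bounds point the other way.  Kim showed that a stored square
suppresses later updates \cite{kim2026memory}.  Jin et al.\ showed that, with
\(\beta_2=1-1/T\), Adam is suboptimal for all \(p<2\) and has no vanishing
worst-case guarantee for \(p\le6/5\) \cite{jin2026heavy}.  Both use rare shocks
whose size and frequency are matched to the algorithm.  The noise models that
motivated the question are power laws, which produce outliers at every scale.
We determine what Adam does on such noise.

Our main result is that Adam attains the rate of the sign-based methods for all
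\(1<p\le2\), with no logarithmic loss and no explicit dimension factor
(Theorem~\ref{thm:main} and Corollary~\ref{cor:optimal}).  We prove a matching
lower bound for randomized algorithms within the same noise class, so the
regularity assumption does not make the problem easier.  The reason for the
upper bound is that, for every power law, the clipping bias is at most of order
\(1/M\) times the clipping level that Adam selects.  This ratio does not depend
on the amplitude or on the tail index.

Our second result identifies the cause of failure.  Changes in noise amplitude
alone cannot prevent convergence (Theorem~\ref{thm:amplitude}), but gaps in the
tail can.  If the tail is only known to lie between power laws of indices \(p\)
and \(r\), the worst-case error left by memory \(M\) is \(M^{-\chi}\) up to
logarithms, where \(2\chi=2+1/r-3/p\), as long as \(\chi\ge0\).  It does not
vanish if \(\chi<0\) (Theorem~\ref{thm:gaps}).  The threshold \(p=6/5\) is the
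endpoint \(r=2\).  At \(r=p\) there is no threshold.

\paragraph{Related work.}
Adam with fixed decay parameters can fail on convex problems
\cite{reddi2018convergence}.  Under finite variance it converges when the memory
grows with the horizon \cite{defossez2022simple,wang2023closing}, and
\(\ell_1\) guarantees are available \cite{li2025rmsprop}.  From these works we
borrow the logarithmic bound on squared updates, the re-indexing of momentum,
and the self-bounding treatment of the denominator.  Under a \(p\)-th moment
bound, Liu obtains vanishing rates for AdaGrad and Adam when \(p>4/3\)
\cite{liu2026adagrad,liu2026nonsmooth}.  Other heavy-tailed analyses concern
clipped variants \cite{chezhegov2025clipping}, a scalar denominator
\cite{pang2026adam}, index sampling \cite{oowada2026vanilla}, and coordinatewise
offsets \cite{kimfan2026epsilon}.  In our upper bounds the offset plays no
stabilizing role.

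Our regularity condition is a quantitative relative of the conditions for
stochastic compactness of sums and tightness of self-normalized sums
\cite{feller1967regular,gine1997student}.  The lower bound for Adam uses the
corridor function of \cite{kim2026memory}, which follows the mechanism of
\cite{yu2026open}.  It also uses the idea from \cite{jin2026heavy} that uphill
motion can pay for a later slow descent.  Here both happen at once, in two
coordinates with i.i.d.\ noise.  The minimax bound adapts
\cite{carmon2020lower,arjevani2023lower,zhang2020adaptive}.  The exponent in our
SGD bound appears under moment assumptions in \cite{fatkhullin2025sgd}.

\section{Effect of the stored squares}

\subsection{Adam and the noise profile}

Let \(f:\R^d\to\R\) be differentiable, with \(f(x_1)-\inf f\le\Delta\).  For a
vector \(L\) with positive entries, write \(\|z\|_L^2=\sum_iL_iz_i^2\) and
\(\ell=\sum_iL_i\), and assume
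\[
 \|\nabla f(x)-\nabla f(y)\|_{1/L}\le\|x-y\|_L .
\]
The oracle returns \(g_t=\mu_t+\xi_t\), where \(\mu_t=\nabla f(x_t)\) and
\(\E_t\xi_t=0\).  Here \(\E_t\) conditions on everything before call \(t\), and
\(\E_1=\E\).  The coordinates of \(\xi_t\) may be arbitrarily dependent.  We use
the recursion of \cite{kim2026memory}: starting from \(m_0=v_0=0\),
coordinatewise,
\begin{equation}
 m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad
 v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad
 x_{t+1}=x_t-\eta\frac{m_t}{\sqrt{v_t}+\eps}.
 \label{eq:adam}
\end{equation}
Throughout, \(\eta,\eps>0\), \(0\le\beta_1<1\), and \(\beta_2=1-1/M\) with
\(\max\{2,(1-\beta_1)^{-1}\}\le M\le T\).  In particular
\(\beta_2\ge\beta_1\).  Average stationarity is
\[
 \cG_T=\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_1 .
\]

Fix \(p\in(1,2]\) and put \(q=p/(p-1)\).  In this section we work with one
coordinate and omit its index.  Its \emph{noise profile} is
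\[
 Q_t(s)=\E_t\min\{\xi_t^2/s^2,\,1\},\qquad s>0 .
\]
The function \(Q_t\) is continuous and nonincreasing, \(s^2Q_t(s)\) is
nondecreasing, and \(Q_t(s)\) bounds the conditional probability that
\(|\xi_t|>s\).  For an amplitude \(\sigma\ge0\) and a constant \(K\ge1\), we
consider the following conditions, almost surely for all \(t\):
\begin{align}
 &Q_t(s)\le(\sigma/s)^p &&(s>0),\tag{H}\label{H}\\
 &Q_t(\sigma)\ge1/K,\qquad Q_t(\lambda s)\le K\lambda^{-p}Q_t(s)
   &&(s\ge\sigma,\ \lambda\ge1),\tag{R}\label{R}\\
 &Q_1(s)/K\le Q_t(s)\le KQ_1(s) &&(s\ge\sigma).\tag{P}\label{P}
\end{align}
The last two are void if \(\sigma=0\).  Coordinate \(i\) has its own amplitude
\(\sigma_i\), and \(\bar\sigma=\sum_i\sigma_i\).  The constants \(c,C\), and
those hidden in \(\lesssim\), depend only on \(p,K,\beta_1\) unless stated
otherwise.

Condition \eqref{H} is weaker than \(\E_t|\xi_t|^p\le\sigma^p\), and it implies
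\(\E_t|\xi_t|\le q\sigma\).  Regularity \eqref{R} says that the profile has no
long plateaus.  Persistence \eqref{P} is automatic for i.i.d.\ noise.  A
centered law satisfies \eqref{H} and \eqref{R} for some \(\sigma,K\) in each of
the following cases:
\begin{itemize}
\item it has finite variance;
\item \(p<2\) and \(\Prb(|\xi|>s)\asymp s^{-p}\), as for stable, Pareto and
 Student laws of index \(p\);
\item \(\Prb(|\xi|>s)\) is regularly varying with index \(-\alpha\), where
 \(\alpha>p\).
\end{itemize}
The first two follow by integrating the tail.  The third follows from
Karamata's theorem and Potter's bounds \cite{bingham1987regular}.  Symmetry is
not required.  Multiplying such noise by a predictable factor bounded away from
zero and infinity preserves all three conditions, with new \(\sigma\) and \(K\).

\subsection{Scale calculation}

Set \(S_t=Mv_t=\beta_2S_{t-1}+g_t^2\), \(\bar\eps=\eps\sqrt M\), and
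\[
 W_t=\sqrt{S_t}+\bar\eps,\qquad
 \tau_t=\sqrt{\beta_2S_{t-1}}+\bar\eps,\qquad
 h_t=\frac{g_t}{W_t},\qquad U_t=\frac{m_t}{W_t}.
\]
Then \(x_{t+1}=x_t-\eta\sqrt M\,U_t\), and
\begin{equation}
 \max\{\tau_t,|g_t|\}\le W_t\le\tau_t+|g_t|,\qquad
 \sqrt{\beta_2}\,W_{t-1}\le\tau_t\le W_{t-1}.
 \label{eq:basic}
\end{equation}
Thus \(\tau_th_t\) is a soft clipping of \(g_t\) at the predictable level
\(\tau_t\).  Momentum only reweights these terms:
\begin{equation}
 \sum_{t=1}^TU_t=\sum_{t=1}^T\omega_th_t,\qquad
 \omega_t=(1-\beta_1)\sum_{k=0}^{T-t}\beta_1^k\frac{W_t}{W_{t+k}} .
 \label{eq:omega}
\end{equation}

The following heuristic explains the results.  The clipping level should settle
near \(s(M)\), where
\[
 s(n)=\min\{s\ge\sigma:\ Q_1(s)\le1/n\}\le\sigma n^{1/p}
\]
is the usual norming constant for a sum of \(n\) noise variables.  We set
\(s(n)=0\) if \(\sigma=0\).  If clipping at level \(s_i=s_i(M)\) creates bias
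\(b_i\), then coordinate \(i\) lowers the objective at a rate proportional to
\(\mu_i^2/s_i\) and may raise it at a rate proportional to \(b_i^2/s_i\).
Progress can stop when the two totals balance, at which point
\begin{equation}
 \|\mu\|_1^2\lesssim\Big(\sum_is_i\Big)\Big(\sum_i\frac{b_i^2}{s_i}\Big).
 \label{eq:heuristic}
\end{equation}
A biased coordinate with a small denominator can therefore sustain a large
gradient in another coordinate.  Under \eqref{R}, however,
\(b_i\lesssim s_i/M\), and the right side is at most of order \(\cE(M)^2\),
where
\begin{equation}
 \cE(M)=\frac1M\sum_is_i(M)\le\bar\sigma M^{1/p-1}.
 \label{eq:E}
\end{equation}
This is the error scale of an average of \(M\) stochastic gradients.

For the rigorous statement, define the predictable quantities
\[
 D_t=\sigma+\tau_t,\qquad y_t=\frac{\sigma}{D_t},\qquad
 a_t=\frac{\mu_t^2}{D_t+|\mu_t|},\qquad b_t=\int_{D_t}^\infty Q_t(s)\,ds .
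\]
Sums over \(t\) run from \(1\) to \(T\) unless indicated otherwise.

\begin{theorem}[Descent up to the clipping bias]
\label{thm:direction}
Under \eqref{H},
\begin{equation}
 \sum_t\E[\omega_t\mu_th_t]\ge
 c\sum_t\E a_t-C\sum_t\E\Big[\frac{b_t^2}{D_t}+D_ty_t^4\Big]
 -\frac{C\sigma T}{M^3}.
 \label{eq:direction}
\end{equation}
Suppose \eqref{H} holds with a predictable amplitude \(\sigma_t\in[0,\sigma]\),
and \(D_t,y_t,a_t,b_t\) are defined using \(\sigma_t\).  Then
\eqref{eq:direction} holds with its last term replaced by
\(-C\sigma(T/M+\sum_t\E h_t^2)\).
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:direction}}

\begin{proof}
By \eqref{eq:basic}, \(1-|h_t|\le W_{t-1}/W_t\le\beta_2^{-1/2}\).  Hence
\[
 1-\sum_{j=1}^k|h_{t+j}|\le\frac{W_t}{W_{t+k}}\le\beta_2^{-k/2}
 \le1+\frac kM\beta_2^{-k/2}.
\]
Let \(\bar\omega_t=1-\beta_1^{T-t+1}\).  Since
\(\beta_1^k\beta_2^{-k/2}\le\beta_1^{k/2}\),
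\begin{equation}
 1-\beta_1\le\omega_t\le2,\quad
 |\omega_t-\bar\omega_t|\le\frac CM+\sum_{j=1}^{T-t}\beta_1^j|h_{t+j}|,\quad
 |U_t|\le\sum_{j\le t}\beta_1^{(t-j)/2}|h_j| .
 \label{eq:weights}
\end{equation}
The steps are bounded, so all expectations below are finite.  Put
\(\kappa=32q/(1-\beta_1)\) and \(G_t=\{|\mu_t|\le\kappa\sigma\}\).

\emph{Large gradients.}  Work outside \(G_t\), and let
\(a'=\mu_t^2/(\tau_t+|\mu_t|)\ge a_t\).  With conditional probability at least
\(1/2\) we have \(|\xi_t|\le|\mu_t|/2\), and then \(\mu_th_t\ge a'/2\).  If
\(\mu_th_t<0\), then \(|\xi_t|\ge\max\{|\mu_t|,|g_t|\}\), so
\(|h_t|\le2|\xi_t|/(\tau_t+|\mu_t|)\).  The negative part of \(\mu_th_t\)
therefore has conditional mean at most \(2qa'/\kappa\).  By \eqref{eq:weights},
\begin{equation}
 \E_t[\omega_t\mu_th_t]\ge\Big(\frac{1-\beta_1}4-\frac{4q}\kappa\Big)a'
 \ge\frac{1-\beta_1}8\,a_t .
 \label{eq:large}
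\end{equation}

\emph{Small gradients.}  Work on \(G_t\).  By \eqref{eq:basic},
\[
 \Big|h_t-\frac{g_t}{D_t}\Big|=\frac{|h_t|\,|D_t-W_t|}{D_t}
 \le\frac{(\sigma+|g_t|)|h_t|}{D_t}.
\]
We claim that \(B=\E_t[(\sigma+|g_t|)|h_t|]\lesssim b_t+\sigma y_t\).  If
\(\tau_t<\sigma\), then \(y_t\ge1/2\) and \(B\lesssim\sigma\).  Otherwise
\(|h_t|\le2\min\{1,|g_t|/D_t\}\).  In that case
\(\sigma\E_t|h_t|\lesssim\sigma y_t\), and
\[
 \E_t\big[|g_t|\min\{1,|g_t|/D_t\}\big]
 \le\int_{D_t}^\infty\E_t\min\{g_t^2/s^2,1\}\,ds
 \le2b_t+\frac{2\mu_t^2}{D_t},
\]
which proves the claim.  Since \(\E_tg_t=\mu_t\) and \(\sigma=D_ty_t\),
\begin{equation}
 \bar\omega_t\mu_t\E_th_t\ge\bar\omega_t\frac{\mu_t^2-B^2}{2D_t}
 \ge\frac{1-\beta_1}2\,a_t-C\Big(\frac{b_t^2}{D_t}+D_ty_t^4\Big).
 \label{eq:small}
\end{equation}

\emph{Momentum.}  It remains to bound
\(I=\sum_t\E[\ind_{G_t}|\mu_th_t|\,|\omega_t-\bar\omega_t|]\).  At every step,
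\begin{equation}
 \E_t|h_t|\le\min\Big\{1,\frac{|\mu_t|+q\sigma}{\tau_t}\Big\}
 \lesssim y_t+\sqrt{\frac{a_t}{D_t}},
 \qquad\text{and}\qquad \E_t|h_t|\lesssim y_t\ \text{ on }G_t .
 \label{eq:first-moment}
\end{equation}
Because \(D_{t+j}\ge\beta_2^{j/2}D_t\), this gives
\[
 \beta_1^j\,\E_{t+j}|h_{t+j}|\lesssim
 \beta_1^{j/2}\big(y_t+\sqrt{a_{t+j}/D_t}\big).
\]
For \(\delta\in(0,1)\), on \(G_t\),
\[
 |\mu_th_t|\sqrt{a_{t+j}/D_t}\le\delta a_{t+j}+\frac{\mu_t^2h_t^2}{\delta D_t}
 \le\delta a_{t+j}+\frac\kappa\delta|\mu_th_t|y_t .
\]
Combining these bounds with \eqref{eq:weights} and \eqref{eq:first-moment},
\[
 I\le C\delta\sum_t\E a_t
 +\frac C\delta\sum_t\E\big[\ind_{G_t}|\mu_t|y_t(y_t+1/M)\big].
\]
On \(G_t\) we have \(\mu_t^2/D_t\le(1+\kappa)a_t\).  Young's inequality gives
\[
 \frac C\delta|\mu_t|y_t(y_t+1/M)
 \le\delta a_t+C_\delta\,\sigma(y_t^3+y_tM^{-2})
 \le\delta a_t+2C_\delta\,(D_ty_t^4+\sigma M^{-3}).
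\]
Choose \(\delta\) small and add \eqref{eq:large} and \eqref{eq:small}.  This
proves \eqref{eq:direction}.

With a predictable amplitude, \eqref{eq:large} and \eqref{eq:small} hold with
\(\sigma_t\) in place of \(\sigma\), since each concerns a single step.  From
\eqref{eq:weights} and \(2|h_th_{t+j}|\le h_t^2+h_{t+j}^2\) we get
\(I\lesssim\sigma(T/M+\sum_t\E h_t^2)\).
\end{proof}

\subsection{Size of the denominator}

Write \(n_t=\min\{t,M\}\).  The next lemma shows that the population gradient
cannot cancel the noise in the accumulator.

\begin{lemma}[Lower bound on the clipping level]
\label{lem:lower}
Assume \eqref{H}, \(\sigma>0\), and \(Q_t(\sigma)\ge1/K\) for all \(t\).
\begin{enumerate}
\item[(a)] We have \(Q_t(D_t)\lesssim\E_th_t^2\).  This also holds with a
 predictable amplitude.
\item[(b)] Let \(\underline Q:[\sigma,\infty)\to(0,1]\) be deterministic,
 continuous and nonincreasing, with \(Q_t\ge\underline Q/K\) for all \(t\).
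 Then \(\E\,\underline Q(D_t)^k\le C_kn_t^{-k}\) for every \(k>0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\widetilde Q_t(s)=\E_t\min\{g_t^2/s^2,1\}\).  We first show that
\begin{equation}
 Q_t(s)\lesssim\widetilde Q_t(s)\qquad(s\ge\sigma).
 \label{eq:compare}
\end{equation}
Since \(Q_t(s)\le2\widetilde Q_t(s)+2\min\{\mu_t^2/s^2,1\}\), it suffices to
bound the last minimum by \(C\widetilde Q_t(s)\).  If \(|\mu_t|\ge4q\sigma\),
this holds because \(|g_t|\ge|\mu_t|/2\) with conditional probability at least
\(1/2\).  Otherwise, use
\[
 2\E_t|g_t|\ge\E_t|g_t|+|\mu_t|\ge\E_t|\xi_t|\ge\sigma Q_t(\sigma)\ge\sigma/K .
\]
By \eqref{H}, a large constant \(\lambda\ge8q\) satisfies
\[
 \E_t(|g_t|-\lambda\sigma)_+\le\E_t(|\xi_t|-\lambda\sigma/2)_+\le\sigma/(4K).
\]
Thus \(\E_t\min\{|g_t|,\lambda\sigma\}\ge\sigma/(4K)\), and
\(\widetilde Q_t(\sigma)\ge\widetilde Q_t(\lambda\sigma)\ge(4K\lambda)^{-2}\).
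It follows that \(\widetilde Q_t(s)\gtrsim\sigma^2/s^2\gtrsim\mu_t^2/s^2\), which
proves \eqref{eq:compare}.  Part (a) follows from
\(2|h_t|\ge\min\{|g_t|/D_t,1\}\).

Part (b) is trivial for \(t=1\).  For \(t\ge2\), let
\(n=\min\{t-1,\lfloor M\rfloor\}\ge n_t/2\), so that \(\beta_2^n\ge1/4\).  If
\(D_t\le s\), then \(\sum_{j=t-n}^{t-1}\min\{g_j^2/s^2,1\}\le4\).  Since
\(e^{-z}\le1-z/2\) on \([0,1]\), Markov's inequality, successive conditioning
and \eqref{eq:compare} give
\[
 \Prb(D_t\le s)\le e^4\exp(-cn\underline Q(s))\qquad(s\ge\sigma).
\]
For \(0<z\le\underline Q(\sigma)\), take the largest \(s\) with
\(\underline Q(s)=z\).  Then \(\Prb(\underline Q(D_t)\ge z)\le e^{4-cnz}\).
Integration in \(z\) proves (b).
\end{proof}

\begin{lemma}[Upper bound on the stored noise]
\label{lem:upper}
Suppose \(Q_t(s)\le(\sigma'/s)^p\) for all \(t\) and all \(s>s_0\ge0\).  For
deterministic \(w_t\in[0,1]\),
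\[
 \E\Big(\sum_tw_t^2\xi_t^2\Big)^{1/2}\le q\max\{s_0,\sigma'\|w\|_p\}.
\]
\end{lemma}

\begin{proof}
Let \(\lambda\) be the maximum on the right.  The square root is at most
\[
 \Big(\sum_t\min\{|w_t\xi_t|,\lambda\}^2\Big)^{1/2}
 +\sum_t(|w_t\xi_t|-\lambda)_+ .
\]
The first term has mean at most \(\lambda\) by Jensen's inequality.  The second
has mean at most \(\sum_t\int_\lambda^\infty(w_t\sigma'/s)^p\,ds\le\lambda/(p-1)\).
\end{proof}

The weights \(w_j=\beta_2^{(t-j)/2}\), \(j\le t\), satisfy
\(\|w\|_p^p\le2M\).  Hence \eqref{H} gives
\begin{equation}
 H:=\sigma+\max_{t\le T}\E\Big(\sum_{j\le t}\beta_2^{t-j}\xi_j^2\Big)^{1/2}
 \lesssim\sigma M^{1/p}.
 \label{eq:H}
\end{equation}

\begin{corollary}[Memory-length form]
\label{cor:memory}
Under \eqref{H}, \eqref{R} and \eqref{P}, we have \(H\lesssim s(M)\) and
\[
 \sum_t\E[\omega_t\mu_th_t]\ge
 c\sum_t\E a_t-C\Big(\sigma+\frac{T\,s(M)}{M^2}\Big).
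\]
\end{corollary}

\begin{proof}
Assume \(\sigma>0\), since the other case is immediate.  For \(s\ge s(M)\) we
have \(Q_t(s)\le K^2M^{-1}(s(M)/s)^p\).  Lemma~\ref{lem:upper} gives the bound
on \(H\).

By \eqref{R}, \(b_t\le KD_tQ_t(D_t)/(p-1)\).  Monotonicity of \(s^2Q_t(s)\) gives
\(y_t^2\le KQ_t(D_t)\).  Therefore
\begin{equation}
 \frac{b_t^2}{D_t}+D_ty_t^4\lesssim D_tQ_t(D_t)^2 .
 \label{eq:regular-bias}
\end{equation}
If \(D_t\ge s(n_t)\), then \eqref{P} and \eqref{R} bound the right side by
\(Cs(n_t)/n_t^2\).  Otherwise it is at most \(K^2s(n_t)Q_1(D_t)^2\).
Lemma~\ref{lem:lower}(b) with \(\underline Q=Q_1\) shows that its mean is at
most \(Cs(n_t)/n_t^2\).  The steps \(t\le M\) contribute at most
\(C\sigma\sum_{t\ge1}t^{1/p-2}\lesssim\sigma\).  Now apply
Theorem~\ref{thm:direction}, using \(\sigma\le s(M)\).
\end{proof}

\section{From descent to stationarity}

\subsection{Optimization bounds}

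Define
\[
 \Lambda=\log(eT)+
 \log\Big(1+\frac{\sqrt{\Delta\ell}+\eta\ell+\bar\sigma}{\eps}\Big),\qquad
 A_0=\frac{\Delta}{\eta T}+\eta\ell\Big(1+\frac{M\Lambda}T\Big).
\]
A small offset enters the bounds only through the logarithm \(\Lambda\).

\begin{theorem}[Adam under regular noise]
\label{thm:main}
If every coordinate satisfies \eqref{H}, \eqref{R} and \eqref{P}, then
\(\cG_T\lesssim A+\sqrt{AV}\), where
\[
 A=A_0+\frac{\cE(M)}{\sqrt M}+\frac{\bar\sigma\sqrt M}T,\qquad
 V=d\eps+\sqrt M\,\cE(M).
\]
\end{theorem}

For fixed \(M\), \(d\eps\le\bar\sigma/\sqrt M\), and \(\eta=T^{-1/2}\), the bound
tends to \(C\cE(M)\), as \eqref{eq:heuristic} predicted.  The next theorem drops
persistence.  The noise may switch off, switch on, or change its tail index in
response to the trajectory.

\begin{theorem}[Arbitrarily varying amplitude]
\label{thm:amplitude}
Suppose coordinate \(i\) satisfies \eqref{H} and \eqref{R} at time \(t\) with a
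predictable amplitude \(\sigma_{t,i}\in[0,\sigma_i]\).  Then
\(\cG_T\lesssim A+\sqrt{AV}\), where
\[
 A=A_0+\frac{\bar\sigma}{\sqrt M}\Big(1+\frac{M\Lambda}T\Big),\qquad
 V=d\eps+\bar\sigma M^{1/p-1/2}.
\]
\end{theorem}

\subsection{Conversion bound}

\begin{lemma}[Conversion bound]
\label{lem:convert}
Assume \eqref{H}, possibly with predictable amplitudes bounded by \(\sigma_i\).
Every coordinate satisfies
\begin{equation}
 \sum_{t\le n}\E h_t^2\lesssim n/M+\Lambda\qquad(n\le T).
 \label{eq:log}
\end{equation}
If in addition
\(\sum_t\E[\omega_{t,i}\mu_{t,i}h_{t,i}]\ge c\sum_t\E a_{t,i}-E_i\) with
\(E_i\ge0\) for every \(i\), then \(\cG_T\lesssim A+\sqrt{AV}\), where
\[
 A=A_0+\frac{\sqrt M}T\sum_iE_i,\qquad V=d\eps+\frac1{\sqrt M}\sum_iH_i .
\]
\end{lemma}

\begin{proof}
Using \(z\le-\log(1-z)\),
\[
 h_t^2\le\frac{g_t^2}{S_t+\bar\eps^2}
 \le\log\frac{S_t+\bar\eps^2}{S_{t-1}+\bar\eps^2}+\log\frac1{\beta_2}.
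\]
Thus \(\sum_{t\le n}\E h_t^2\le2n/M+2\log(1+\E\sqrt{v_n}/\eps)\).  Smoothness
gives \(\|\mu_1\|_{1/L}^2\le2\Delta\), and \(|U_t|\le C\) by
\eqref{eq:weights}.  So
\(|\mu_{t,i}|\lesssim\sqrt{\Delta\ell}+T\eta\sqrt M\ell\).  Together with
\eqref{eq:H}, this proves \eqref{eq:log}.

Let \(\eta'=\eta\sqrt M\).  The descent inequality gives
\[
 \sum_t\langle\mu_t,U_t\rangle\le\frac\Delta{\eta'}
 +\frac{\eta'}2\sum_t\|U_t\|_L^2 .
\]
Expand \(U_t=(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}(W_j/W_t)h_j\), and replace
\(\mu_t\) by \(\mu_j\) in the \(j\)-th term.  The error in that term is at most
\[
 \beta_1^{(t-j)/2}\|\mu_t-\mu_j\|_{1/L}\|h_j\|_L
 \le\eta'\beta_1^{(t-j)/2}\sum_{k=j}^{t-1}\big(\|U_k\|_L^2+\|h_j\|_L^2\big).
\]
By \eqref{eq:weights}, \(\sum_t\|U_t\|_L^2\lesssim\sum_t\|h_t\|_L^2\).  Summing
the geometric series yields
\[
 \sum_{t,i}\omega_{t,i}\mu_{t,i}h_{t,i}\le\frac\Delta{\eta'}
 +C\eta'\sum_t\|h_t\|_L^2 .
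\]
The hypothesis and \eqref{eq:log} now imply
\begin{equation}
 \bar a:=\frac1T\sum_{t,i}\E a_{t,i}\lesssim\frac A{\sqrt M}.
 \label{eq:abar}
\end{equation}

It remains to remove the denominators.  In one coordinate, define for \(t\ge0\)
\[
 N_t^2=(\sigma+\bar\eps)^2+\sum_{j\le t}\beta_2^{t-j}\xi_j^2,\qquad
 Y_t^2=N_t^2+\sum_{j\le t}\beta_2^{t-j}\mu_j^2 .
\]
The triangle and Cauchy--Schwarz inequalities give \(D_t+|\mu_t|\le2Y_t\), so
\(\mu_t^2\le2a_tY_t\).  Since \(\sqrt{\beta_2}N_{t-1}\le N_t\le Y_t\),
\[
 Y_t-\sqrt{\beta_2}\,Y_{t-1}
 \le\frac{\mu_t^2+N_t^2-\beta_2N_{t-1}^2}{Y_t}
 \le2a_t+2\big(N_t-\sqrt{\beta_2}\,N_{t-1}\big).
\]
Iterate this inequality for \(Y_t-2N_t\), which is negative at \(t=0\).  Since
\((1-\sqrt{\beta_2})^{-1}\le2M\), we get
\(\sum_tY_t\le2\sum_tN_t+4M\sum_ta_t\).  Also \(\E N_t\le\bar\eps+H\).
Cauchy--Schwarz over time, coordinates and randomness gives
\[
 \cG_T^2\le2\bar a\,\big(2\sqrt M\,V+4M\bar a\big).
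\]
Substituting \eqref{eq:abar} completes the proof.
\end{proof}

\subsection{Proof of the optimization theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:memory}, Lemma~\ref{lem:convert} applies with
\(E_i\lesssim\sigma_i+Ts_i(M)/M^2\) and \(H_i\lesssim s_i(M)\).  Sum over \(i\)
and use the definition \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amplitude}]
Inequality \eqref{eq:regular-bias} does not use \eqref{P}.  By \eqref{H},
\(D_tQ_t(D_t)\le\sigma_t\).  Lemma~\ref{lem:lower}(a) then bounds the right side
of \eqref{eq:regular-bias} by \(C\sigma\E_th_t^2\).  Steps with \(\sigma_t=0\)
contribute nothing.  The second part of Theorem~\ref{thm:direction} and
\eqref{eq:log} give \(E_i\lesssim\sigma_i(T/M+\Lambda)\).  Apply
Lemma~\ref{lem:convert} with \eqref{eq:H}.
\end{proof}

\section{Tails with gaps}

We now replace \eqref{R} and \eqref{P} by a lower bound whose index \(r\) may
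exceed \(p\):
\begin{equation}
 Q_t(s)\ge K^{-1}(\sigma/s)^r\qquad(s\ge\sigma).
 \label{eq:index-r}
\end{equation}
In this section constants may also depend on \(r\).

\begin{theorem}[Cost of memory between two tail indices]
\label{thm:gaps}
Let \(1<p<2\) and \(p\le r\le2\), and set
\[
 \nu=2-\frac2p+\frac1r,\qquad \chi=1+\frac1{2r}-\frac3{2p}.
\]
\begin{enumerate}
\item[(a)] If every coordinate satisfies \eqref{H} and \eqref{eq:index-r}, then
 \(\cG_T\lesssim A+\sqrt{AV}\), where
 \[
  A=A_0+\bar\sigma M^{1/2-\nu}\Big(1+\frac{M\Lambda}T\Big)
  +\frac{\bar\sigma\Lambda\sqrt M}T,\qquad
  V=d\eps+\bar\sigma M^{1/p-1/2}.
 \]
 In particular, for fixed \(M\), \(d\eps\le\bar\sigma\), and \(\eta=T^{-1/2}\),
 we have \(\limsup_T\cG_T\lesssim\bar\sigma M^{-\chi}\).
\item[(b)] There is \(M_0=M_0(p,r,\beta_1)\) with the following property.  Let
 \(M_0\le M\le T\), and if \(r=p\) assume also that \(T\ge M\log^6M\).  There is
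 a convex problem in \(\R^2\) with \(\Delta,\ell\le1\) and additive i.i.d.\ noise
 satisfying \eqref{H} and \eqref{eq:index-r} with \(\sigma_i=10\) and \(K=200\),
 such that for all \(\eta>0\) and \(\eps\in(0,1]\),
 \[
  \cG_T\ge\frac18\min\Big\{1,\frac{M^{-\chi}}{\log^3M}\Big\}.
 \]
\end{enumerate}
\end{theorem}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}(a)]
Fix a coordinate with \(\sigma>0\), and let \(\theta=2-2/p\in(0,1)\).  By
\eqref{H},
\[
 b_t\le\int_0^\infty\min\{Q_t(D_t),(\sigma/s)^p\}\,ds
 =q\sigma Q_t(D_t)^{1-1/p}.
\]
Young's inequality gives
\[
 \frac{b_t^2}{D_t}\lesssim\sigma Q_t(D_t)^\theta y_t
 \le\sigma n_t^{-\nu}
 \Big[n_tQ_t(D_t)+(n_t^{1/r}y_t)^{1/(1-\theta)}\Big].
\]
Lemma~\ref{lem:lower}(b) with \(\underline Q(s)=(\sigma/s)^r\) yields
\begin{equation}
 \E y_t^k\le C_kn_t^{-k/r}.
 \label{eq:y}
\end{equation}
Since \(\nu\le3/r\le3\), Lemma~\ref{lem:lower}(a) shows that the total error in
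\eqref{eq:direction} is at most
\[
 C\sigma\sum_tn_t^{-\nu}(1+n_t\E h_t^2)
 \lesssim\sigma\big[TM^{-\nu}+\Lambda(1+M^{1-\nu})\big].
\]
Here we applied \eqref{eq:log} separately to \(t\le M\) and \(t>M\).
Lemma~\ref{lem:convert} and \eqref{eq:H} give the stated bound.  The limit
follows from \(1/p-\nu=-2\chi\).
\end{proof}

\subsection{Hard instance}

For \(\alpha\in[p,2]\), let \(Z_\alpha\) be symmetric, with \(|Z_\alpha|\ge1\) and
\(\Prb(|Z_\alpha|>s)=(1-\alpha/2)s^{-\alpha}\) for \(s\ge1\).  Then
\(\Prb(|Z_\alpha|=1)\ge1/2\), and the profile of \(Z_\alpha\) is exactly
\(\min\{1,s^{-\alpha}\}\).  If \(\zeta\) is independent of \(Z_\alpha\) and
\(\E|\zeta|^p\le2^p\), then the profile \(Q\) of \(Z_\alpha+\zeta\) satisfies
\begin{equation}
 Q(s)\le(10/s)^p\quad(s>0),\qquad
 Q(s)\ge\tfrac1{200}(10/s)^\alpha\quad(s\ge10).
 \label{eq:example}
\end{equation}
The upper bound follows from \((x+y)^2\le2x^2+2y^2\).  The lower bound holds
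because at least one of \(|\zeta\pm Z_\alpha|\) is at least \(|Z_\alpha|\).  For
\(\alpha=p\), these bounds imply \eqref{H}, \eqref{R} and \eqref{P} with
\(\sigma=10\) and \(K=200\).

Set
\[
 \rho=\frac1{M\log^2M},\qquad b=\rho^{1-1/p},\qquad
 u=\frac12\min\Big\{1,\frac{M^{-\chi}}{\log^3M}\Big\},\qquad w=(b/2,\,u).
\]
Start at \(x_1=0\), and take
\[
 f(x)=\varphi(\langle w,x\rangle),\qquad
 \varphi'(z)=\min\{1,(z+1)_+\},\qquad
 \xi_t=\big(Z_{r,t}+b(B_t/\rho-1),\ Z_{p,t}'\big).
\]
Here \(Z_{r,t}\) and \(Z_{p,t}'\) are copies of \(Z_r\) and \(Z_p\), the
\(B_t\) are Bernoulli(\(\rho\)), and all are independent.  The function is
convex, has gap \(1/2\), and is smooth with \(L_i=\|w\|_1w_i\).  For large
\(M\), we have \(\ell=\|w\|_1^2\le1\).  The noise conditions follow from
\eqref{eq:example}.  The first coordinate will climb fast enough to offset the
descent of the second.

\subsection{Proof of the lower bound}

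\begin{proof}[Proof of Theorem~\ref{thm:gaps}(b)]
All \(o(\cdot)\) terms refer to \(M\to\infty\), uniformly in \(T,\eta,\eps\).
Fix an integer \(n\in[T/4,T-1]\).

\emph{Reduction to conditional means.}  Let \(\alpha=r\) for the first
coordinate and \(\alpha=p\) for the second.  By \eqref{eq:example}, inequality
\eqref{eq:y} holds with \(\alpha\) in place of \(r\).  Since \(|\mu_t|\le1\),
\eqref{eq:first-moment} gives \(\E_t|h_t|\lesssim y_t\).  When \(B_t=0\), the
modulus of \(g_t\) is at most twice that of its symmetric component.  Hence
\(\E h_t^2\lesssim\E y_t^\alpha+\rho\lesssim1/n_t\).

Apply \eqref{eq:omega} and \eqref{eq:weights} with horizon \(n\).  Bound
\(\sum_t(h_t-\E_th_t)\) in \(L^2\), and use
\(y_{t+j}\le\beta_2^{-j/2}y_t\) for the remaining terms.  This gives
\begin{align}
 \E\Big|\sum_{t\le n}(U_t-\E_th_t)\Big|
 &\lesssim1+\Big(\sum_t\frac1{n_t}\Big)^{1/2}+\sum_t\E[y_t(y_t+1/M)]\notag\\
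 &\lesssim R_\alpha:=\sqrt{T/M}+\log M+TM^{-2/\alpha}.
 \label{eq:reduction}
\end{align}
Write \(h_t=\psi_t(g_t)\), where \(\psi_t(z)=z/W(z)\) and
\(W(z)=\sqrt{\beta_2S_{t-1}+z^2}+\bar\eps\).  The function \(\psi_t\) is odd, and
\[
 0\le\frac{1-|z|/W(z)}{W(z)}\le\psi_t'(z)\le\frac1{\tau_t}.
\]
In particular, \(\psi_t'\ge1/(3\tau_t)\) on \([-2,2]\) when \(\tau_t\ge4\).

\emph{First coordinate.}  When \(B_t=0\), we have \(g_t=Z_{r,t}-b'\) for a
predictable \(b'\in[b/2,b]\).  Subtract \(\E_t\psi_t(Z_{r,t})=0\), and keep only
the event \(|Z_{r,t}|=1\).  When \(B_t=1\), use \(h_t\le1\).  This yields
\[
 \E_th_t\le\rho-\frac b{24\tau_t}\ind\{\tau_t\ge4\}.
\]
Call \(t\) good if \(4\le\tau_t\le M^{1/r}\log M\).  By \eqref{eq:y},
\(\Prb(\tau_t<4)\lesssim n_t^{-1/r}\).  Moreover,
\[
 \tau_t\le\sqrt M+2\Big(\sum_{j<t}\beta_2^{t-j}Z_{r,j}^2\Big)^{1/2}
 +\rho^{-1/p}\Big(\sum_{j<t}\beta_2^{t-j}B_j\Big)^{1/2}.
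\]
The first two terms have mean \(O(M^{1/r})\) by Lemma~\ref{lem:upper}.  The last
is at most one unless \(B_j=1\) in the preceding \(\lceil5M\log M\rceil\) steps,
an event of probability \(o(1)\).  Thus the expected number of steps that are
not good is \(o(T)\).  With probability \(1-o(1)\), at least \(T/8\) of the
first \(n\) steps are good.

Put \(\gamma=bM^{-1/r}/\log M=M^{1/p-1/r-1}(\log M)^{2/p-3}\).  Since \(p<2\) and
\(r\ge p\), we have \(\rho=o(\gamma)\).  Since \(1/p+1/r>1\), we have
\(M^{-2/r}=o(\gamma)\).  The assumption on \(T\) gives
\(\sqrt{T/M}+\log M=o(\gamma T)\).  By \eqref{eq:reduction}, with probability
\(1-o(1)\),
\begin{equation}
 -\frac b2\sum_{t\le n}U_{t,1}\ge\frac{b\gamma T}{400},
 \qquad\text{where}\qquad b\gamma\ge\frac{M^{-2\chi-1/p}}{\log^3M}.
 \label{eq:climb}
\end{equation}

\emph{Second coordinate.}  Symmetry gives
\(0\le\E_th_t\le\min\{1,u/\tau_t\}\lesssim uy_t+y_t^2\).  Therefore
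\[
 u\,\E\Big|\sum_{t\le n}U_{t,2}\Big|\lesssim
 u^2TM^{-1/p}+uTM^{-2/p}+u\big(\sqrt{T/M}+\log M\big).
\]
Each term is \(o(b\gamma T)\).  For the first, this follows from the choice of
\(u\).  For the second, use \(\chi\le1-1/p<1/p\).  For the third, use
\(1-1/p-\chi=(1/p-1/r)/2\) and the assumption on \(T\).

Together with \eqref{eq:climb}, this shows that
\(\langle w,x_{n+1}\rangle=-\eta\sqrt M\sum_{t\le n}\langle w,U_t\rangle\) is
nonnegative with probability at least \(1/2\) once \(M\ge M_0\).  On that event
\(\|\nabla f(x_{n+1})\|_1\ge u\).  At least \(T/2\) values of \(n\) qualify, so
\(\cG_T\ge u/4\).
\end{proof}

\section{Comparison with other methods}

The following lower bounds hold inside the class of Theorem~\ref{thm:main}.
They are proved in the appendices.

\begin{proposition}[Minimax comparison]
\label{prop:minimax}
Fix \(p\in(1,2]\) and \(\Delta,\ell,\bar\sigma>0\).  For all sufficiently large
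\(T\) and every \(R>0\), there is a dimension \(d\) with the following property.
For every randomized algorithm making \(T\) oracle queries
\(x_t\in[-R,R]^d\), some instance with these parameters, initial point \(0\), and
noise satisfying \eqref{H}, \eqref{R} and \eqref{P} with \(K=200\) has
\[
 \E\min_{t\le T}\|\nabla f(x_t)\|_1\ge
 c_p\,\bar\sigma^{\frac p{3p-2}}\Big(\frac{\Delta\ell}T\Big)^{\frac{p-1}{3p-2}} .
\]
\end{proposition}

The radius \(R\) may grow arbitrarily with \(T\), and it affects only the
dimension.

\begin{proposition}[SGD comparison]
\label{prop:sgd}
Fix \(p\in(1,2)\).  For all sufficiently large \(T\) and every \(\gamma>0\),
there is a function on \(\R\) with \(\Delta,\ell\le1\) on which SGD with step
\(\gamma\) and additive i.i.d.\ noise \(Z_p\) has
\(\cG_T\ge c_pT^{-(p-1)/(2p)}\).
\end{proposition}

\section{Horizon-dependent rates}

\begin{corollary}[Optimal rate]
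\label{cor:optimal}
Assume \eqref{H}, \eqref{R} and \eqref{P} in every coordinate, with
\(\Delta,\bar\sigma>0\).  Fix any \(\beta_1\in[0,1)\) and \(\eps>0\), and set
\[
 \eta=\sqrt{\frac\Delta{\ell T}},\qquad
 M=\Big(\frac{\bar\sigma^2T}{\Delta\ell}\Big)^{\frac p{3p-2}} .
\]
Suppose that
\(\max\{2,(1-\beta_1)^{-1}\}\le M\le T\min\{1/\Lambda,\Delta\ell/\bar\sigma^2\}\),
which holds for all sufficiently large \(T\).  Then
\begin{equation}
 \boxed{\;\cG_T\lesssim
 \bar\sigma^{\frac p{3p-2}}\Big(\frac{\Delta\ell}T\Big)^{\frac{p-1}{3p-2}}
 +\sqrt{d\eps}\,\Big(\frac{\Delta\ell}T\Big)^{1/4}.\;}
 \label{eq:optimal}
\end{equation}
The second term is at most the first if \(d\eps\le\bar\sigma\).  For \(p<2\) it
is of lower order for every fixed \(\eps\).
\end{corollary}

\begin{proof}
The choice of \(M\) gives \(\sqrt{\Delta\ell/T}=\bar\sigma M^{1/p-3/2}\).  By
\eqref{eq:E} and the upper bound on \(M\), each term of \(A\) in
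Theorem~\ref{thm:main} is at most a constant times this quantity.  Also
\(V\le d\eps+\bar\sigma M^{1/p-1/2}\).  Hence
\(\cG_T\lesssim\bar\sigma M^{1/p-1}+\sqrt{d\eps}\,(\Delta\ell/T)^{1/4}\).
\end{proof}

The leading term matches Proposition~\ref{prop:minimax} in
\(\Delta,\ell,\bar\sigma\) and \(T\).  The tuning uses \(p\), but not the
individual amplitudes or profiles.

\begin{corollary}[Convergence without persistence]
\label{cor:agnostic}
In the setting of Theorem~\ref{thm:amplitude}, the choices \(\eta=T^{-1/2}\) and
\(\beta_2=1-1/T\) give \(\cG_T=O(\sqrt{\log T}\;T^{-(p-1)/(2p)})\) for every
\(p\in(1,2]\).
\end{corollary}

\begin{proof}
Here \(A=O(T^{-1/2}\log T)\) and \(V=O(T^{1/p-1/2})\).
\end{proof}

\begin{corollary}[Convergence threshold]
\label{cor:threshold}
Consider the class in Theorem~\ref{thm:gaps} with \(d=2\), \(\Delta,\ell\le1\),
\(\sigma_i=10\), \(K=200\), and fixed \(\eps\in(0,1]\).  If \(3/p-1/r<2\), then
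\(\eta=T^{-1/2}\) and \(M=\sqrt T\) give \(\cG_T=O(T^{-\chi/2})\).  Otherwise,
for every choice of \(\eta\) and \(M\in[M_0,T]\), the worst-case value of
\(\cG_T\) is at least \(c/\log^3T\).  It is bounded away from zero if
\(3/p-1/r>2\).
\end{corollary}

\begin{proof}
With the stated tuning, part (a) of Theorem~\ref{thm:gaps} gives
\(\cG_T^2=O(M^{1/p-3/2}+M^{-2\chi})\), and \(2\chi\le3/2-1/p\).  If
\(\chi\le0\), then \(r>p\), so part (b) applies to all \(M\in[M_0,T]\).
\end{proof}

\begin{remark}
Corollary~\ref{cor:optimal} answers the question of \cite{yu2026open} positively
for regular, persistent noise under ordinary coordinatewise smoothness.
Corollary~\ref{cor:threshold} shows that, in the parameter range studied here,
a moment-type bound alone is not enough.  We do not know whether \eqref{P} can be
dropped without losing the optimal exponent.  We have not treated bias
correction, weight decay, or generalized smoothness.
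\end{remark}

\appendix

\section{Minimax lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
We use the chain function of \cite{carmon2020lower}; see also
\cite[Lemma~2]{arjevani2023lower}.  It has the form
\[
 F(z)=-\Psi(1)\Phi(z_1)+\sum_{k=2}^N
 \big[\Psi(-z_{k-1})\Phi(-z_k)-\Psi(z_{k-1})\Phi(z_k)\big],
\]
where \(\Psi,\Phi\) are smooth and \(\Psi=0\) on \((-\infty,1/2]\).  It satisfies
\(F(0)-\inf F\le12N\) and \(\|\nabla F\|_\infty\le23\).  Its gradient is
\(152\)-Lipschitz, and \(\|\nabla F(z)\|_\infty>1\) whenever \(|z_N|<1\).

Let \(\delta=c_0\bar\sigma^{p/(3p-2)}(\Delta\ell/T)^{(p-1)/(3p-2)}\), and set
\[
 \lambda=\frac{304\delta}\ell,\qquad
 N=\Big\lfloor\frac\Delta{12\delta\lambda}\Big\rfloor,\qquad
 \rho=\Big(\frac{690\delta}{\bar\sigma}\Big)^q .
\]
We have \(\delta^{q+2}=c_0^{q+2}\bar\sigma^q\Delta\ell/T\).  For small
\(c_0=c_0(p)\) and large \(T\), it follows that \(N\ge2\), \(\rho\le1\), and
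\(T\rho\le N/8\).

Let \(X\) be a \(d\times N\) matrix of independent uniform signs, with columns
\(X_k\).  Define
\[
 z(x)=\frac{X^\top x}{\lambda d},\qquad f(x)=\delta\lambda F(z(x)),\qquad
 \text{so that}\quad\nabla f(x)=\frac\delta dX\nabla F(z(x)).
\]
As \(d\to\infty\), with probability tending to one, all off-diagonal entries of
\(X^\top X/d\) have modulus at most \(1/(46N)\).  On this event, \(f\) has gap at
most \(\Delta\) and is smooth with \(L_i=\ell/d\).  Moreover,
\(\|\nabla f(x)\|_1\ge\max_k|\langle X_k,\nabla f(x)\rangle|\ge\delta/2\)
whenever \(|z_N(x)|<1\).

Let \(j=j(x)\) be the last index with \(|z_j(x)|>1/2\), or zero if there is
none.  Then \(\nabla F(z(x))\) is supported on the first \(j+1\) coordinates and
is determined by them.  Put
\[
 \hat g(x)=\frac\delta d\sum_{k\le j}
 \partial_kF(z_1,\ldots,z_j,0,\ldots,0)\,X_k .
\]
The coefficients of \(\hat g\) and \(\nabla f\) differ only at \(j\) and
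\(j+1\), so \(\|\nabla f-\hat g\|_\infty\le69\delta/d\).  The oracle returns
\[
 g_t=\hat g(x_t)+\frac{B_t}\rho\big(\nabla f(x_t)-\hat g(x_t)\big)
 +\frac{\bar\sigma}{10d}\,\zeta_t ,
\]
where \(B_t\) is Bernoulli(\(\rho\)) and \(\zeta_t\) has independent \(Z_p\)
entries.  It is unbiased.  In each coordinate, the Bernoulli part of the noise
has \(L^p\) norm at most \(138\delta\rho^{-1/q}/d=2\bar\sigma/(10d)\).  By
\eqref{eq:example}, the three noise conditions hold with
\(\sigma_i=\bar\sigma/d\).

Let \(J_t=\sum_{k<t}B_k\), and condition on all randomness except \(X\).  In a
reference run, answer query \(t\) after replacing the columns \(X_k\) with
\(k>J_{t+1}\) by zero.  The \(t\)-th reference query \(\tilde x_t\) depends only
on the columns \(k\le J_t\).  For \(k>J_t\), Hoeffding's inequality gives
\[
 \Prb(|z_k(\tilde x_t)|>1/2)\le2\exp\big(-\lambda^2d/(8R^2)\big).
\]
Outside these at most \(NT\) events, induction shows that the actual and
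reference runs agree and that \(j(x_t)\le J_t\).  Finally,
\(\Prb(J_T\ge N)\le1/8\).  For large \(d\), with probability at least \(1/2\),
the matrix \(X\) defines a valid instance and
\(\min_t\|\nabla f(x_t)\|_1\ge\delta/2\).  Averaging over \(X\) yields a fixed
instance with the claimed bound.
\end{proof}

\section{Lower bound for SGD}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Put \(u=\frac12T^{-(p-1)/(2p)}\) and \(w=\gamma T^{1/p}\), so that
\(\gamma Tu^2=w/4\).  By symmetry and Lemma~\ref{lem:upper},
\(\E|\sum_t\xi_t|\le qT^{1/p}\).  By Doob's inequality, with probability at least
\(1/2\), all \(T\) partial sums have modulus at most \(C_0T^{1/p}\), where
\(C_0=2q\).  Consequently, if SGD is at \(x\) and \(f'=-u\) on
\([x-C_0w,\ x+C_0w+\gamma uT]\), it stays in this interval for \(T\) steps with
probability at least \(1/2\).  Start at \(x_1=0\).

If \(w\le1\), take \(f'=-u\) up to \(C_0w+\gamma uT\), and let \(f'\) then rise
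to zero with slope one.  The gap is at most \(C_0u+1/4+u^2/2\le1\), and
\(\cG_T\ge u/2\).

If \(w>1\), put \(C_1=3C_0+3\).  Let \(f'=0\) up to \(C_0w\).  From there, let
\(f'\) rise to \(w\) and fall to \(-u\), with slopes \(\pm1\).  Keep \(f'=-u\)
until \((2C_1+2C_0)w+\gamma uT\), and then return to zero with slope one.  The
function climbs by \(w^2\) and later descends by at most
\((2C_1+2C_0)wu+w/4+u^2\le w^2\).  So the initial gap is zero.

For \(t\le T/2\), consider the event that the first \(t-1\) partial sums have
modulus at most \(C_0T^{1/p}\) and \(-\xi_t\in[C_1T^{1/p},2C_1T^{1/p}]\).  These
events are disjoint, and each has probability at least \(c_p/T\).  On such an
event, \(x_{t+1}\in[(C_1-C_0)w,(2C_1+C_0)w]\).  By the first paragraph,
\(f'(x_k)=-u\) for all \(t<k\le T\) with conditional probability at least
\(1/2\).  Hence \(\cG_T\ge c_pu\).
\end{proof}

\end{document}
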